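# Unknown Client Heterogeneity Has a Polynomial Price in Parameter-free Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many client contacts convex Federated Learning (FL) needs when the server does not know which clients are heterogeneous. Consider $n$ clients with non-smooth convex losses, exact proximal oracles and mean heterogeneity $\bar\zeta$. Put $K=\bar\zeta D/\epsilon$, where $D$ bounds the distance to a solution and $\epsilon$ is the accuracy. A server that knows each client's heterogeneity needs $\widetilde{\mathcal O}(n+\sqrt nK)$ contacts. Without this knowledge, the minimax complexity in high dimension is $\widetilde\Theta(\sqrt nK+nK^{2/3})$ for $K$ above a constant. At $K=\sqrt n$, the gap is $n$ versus $n^{4/3}$. The upper bound is attained by FedProxTrim, a parameter-free algorithm that learns client-specific proximal weights and sampling probabilities from loss differences. It needs neither a Lipschitz bound nor interpolation. For $K\le n^{3/2}$, the lower bound also holds when clients may compute anything about their own losses and send replies of polynomial length.

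## 1 Introduction

Clients in Federated Learning (FL) are rarely equally atypical. A well-tuned server contacts unusual clients more often and ties their local models more tightly to the global one. Such tuning requires one number per client, and no client can compute its number alone, because heterogeneity compares different clients. We ask what it costs to do without these numbers.

In single-node optimization, adapting to an unknown distance costs only logarithmic factors, as in DoG (Ivgi et al., 2023) and DoWG (Khaled et al., 2023). Carmon & Hinder (2024) formalized this *price of adaptivity*. They found a polynomial price when the distance and the Lipschitz constant are both unknown. That obstruction comes from rare samples that are never observed, so it says nothing about a finite population whose members can all be contacted repeatedly.

For FL, Anonymous (n.d.) transferred DoG and DoWG to FedProx (Li et al., 2020), using the loss difference between server and clients to set one shared proximal weight. Their FedProxLoD and FedProxWLoD contact every client in every round, and their guarantee depends on the worst pairwise heterogeneity. Wang et al. (2026) and Pan et al. (2026) study adaptation to other problem constants. With tuning, $\mathcal O(1/\epsilon)$ rounds suffice for Lipschitz losses (Palenzuela et al., 2025). Woodworth & Srebro (2016) determined the oracle complexity when all components share one Lipschitz bound. Adaptive client sampling (Chen et al., 2022; Zhao et al., 2021) aims at reducing the variance of the aggregated update. To our knowledge, none of these works determines the cost of unknown client-wise heterogeneity.

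Table 1: Contacts needed for accuracy $\epsilon$ on convex losses. Here $K=\bar\zeta D/\epsilon$ exceeds a constant, $G$ is a common Lipschitz bound, and $\zeta$ is the worst pairwise heterogeneity. Lower bounds are for oracle algorithms in high dimension.

| Algorithms | Parameter-free | Contacts | Needs $G$ | Needs interpolation |
|---|---|---|---|---|
| FedProxLoD, FedProxWLoD | ✓ | $\widetilde{\mathcal O}(nG\zeta D^2/\epsilon^2)$ | ✓ | ✓ |
| Woodworth & Srebro (2016) | – | $\widetilde{\mathcal O}(n+\sqrt nGD/\epsilon)$ | ✓ | – |
| **Informed server** (this work) | – | $\widetilde{\mathcal O}(n+\sqrt nK)$ | – | – |
| **FedProxTrim** (this work) | ✓ | $\widetilde{\mathcal O}(\sqrt nK+nK^{2/3})$ | – | – |
| **Any uninformed server** (this work) | | $\Omega(\sqrt nK+nK^{2/3})$ | | |
| **Uninformed, fixed schedule** (this work) | | $\Omega(nK)$ | | |

We make three contributions.

**A parameter-free algorithm that learns which clients are outliers (in Section 4).** With $\widetilde{\mathcal O}(nq)$ contacts, FedProxTrim reaches error $\mathcal O\big((\bar\zeta+\tau_q)D/(\sqrt nq)\big)$. Here $\tau_q$ is the root-mean-square heterogeneity after the $q$ largest levels are set to zero.

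**Matching lower bounds (in Section 5).** In high dimension, the trimmed term is necessary for every heterogeneity profile, up to a constant factor in $q$. This remains true under interpolation, and for a server that knows the profile up to a permutation. The minimax rate in Table 1 follows.

**A lower bound beyond oracles (in Section 5).** For positive profiles and $q\le n/64$, the trimmed term is also necessary when clients know their losses completely and send arbitrary replies of polynomial length. Self-reported statistics, hashes and sketches therefore cannot remove it.

## 2 Setups

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathcal X\subset\mathbb R^d$, starting from $\mathbf x^{(0)}\in\mathcal X$. Throughout, $n\ge4$, and $c,C$ denote positive absolute constants.

**Assumption 1** (Convexity). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\mathcal X$ is closed and convex.*

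**Assumption 2** (Minimizer). *The function $f$ has a minimizer $\mathbf x^*$ on $\mathcal X$ with $\|\mathbf x^{(0)}-\mathbf x^*\|\le D$, where $D>0$.*

**Assumption 3** (Heterogeneity profile). *There are levels $\zeta_1,\dots,\zeta_n\ge0$, not all zero, such that $f_i-f_j$ is $(\zeta_i+\zeta_j)$-Lipschitz on $\mathcal X$ for all $i,j$.*

Sort the levels as $\zeta_{(1)}\ge\dots\ge\zeta_{(n)}$ and define
$$\bar\zeta=\frac1n\sum_i\zeta_i,\qquad \zeta_{\rm med}=\zeta_{(\lceil n/2\rceil)},\qquad \tau_k=\Big(\frac1n\sum_{i>k}\zeta_{(i)}^2\Big)^{1/2}.$$
The *error* of $\mathbf x\in\mathcal X$ is $f(\mathbf x)-f^*$, where $f^*=f(\mathbf x^*)$.

**Remark 1.** The bound $\|\nabla f_i-\nabla f_j\|\le\zeta$ of Anonymous (n.d.) gives the constant profile $\zeta_i=\zeta/2$. Assumption 3 also follows from $\|\nabla f_i-\nabla f\|\le\zeta_i$. The part shared by all losses may be arbitrarily steep.

**Remark 2** (Cost). An *oracle call* to client $i$ returns either a proximal point (1) and its loss, or the loss and minimum-norm subgradient at a point of $\mathcal X$. A *contact* is a session of adaptive calls to one client. We count contacts. Our algorithms make at most two calls per contact, while our lower bounds allow any bounded number.

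**Remark 3** (Knowledge). An *informed* server knows $\zeta_i$ for each $i$. An *uninformed* server may know $D$ and the sorted profile, but must handle every assignment of the levels to the clients. A *fixed schedule* selects clients independently of their replies, as in full participation or uniform sampling.

## 3 Preliminaries

Section 3.1 describes FedProx with client-specific weights. Section 3.2 gives the solver used inside our algorithm.

### 3.1 FedProx with client-specific weights

For $\mathbf x\in\mathbb R^d$ and $\mu_i>0$, client $i$ computes
$$\mathbf p_i(\mathbf x)=\arg\min_{\mathbf y\in\mathcal X}\Big(f_i(\mathbf y)+\frac{\mu_i}2\|\mathbf y-\mathbf x\|^2\Big).\tag{1}$$
The minimum value $e_i(\mathbf x)$ is the Moreau envelope. It is convex and $\mu_i$-smooth, with $\nabla e_i(\mathbf x)=\mu_i(\mathbf x-\mathbf p_i(\mathbf x))$. We write $F=\frac1n\sum_ie_i$, and note that $F(\mathbf x^*)\le f^*$.

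### 3.2 A variance-reduced solver for the server's subproblem

Let $P(\mathbf x)=F(\mathbf x)+\frac\kappa2\|\mathbf x-\mathbf y\|^2$ and $\bar\mu=\frac1n\sum_i\mu_i\ge\kappa$. We use Prox-SVRG (Xiao & Zhang, 2014, Theorem 3.1) with sampling probabilities proportional to $\mu_i$ and step size $1/(10\bar\mu)$. One epoch takes a full gradient and $\lceil100\bar\mu/\kappa\rceil$ sampled gradients. It multiplies the expected gap $P-\min P$ by at most $0.85$.

**Lemma 1.** *Suppose that $\kappa=\mu/n$ and $\mu\le\bar\mu\le3\mu/2$. Then $\mathcal O(\log n)$ epochs started at $\mathbf y$ use $\mathcal O(n\log n)$ contacts and, with probability at least $1/2$, return $\mathbf x$ satisfying*
$$\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle\ge\frac1{2\kappa}\|\nabla F(\mathbf x)\|^2.\tag{2}$$

Condition (2), and the acceleration built on it below, come from Monteiro & Svaiter (2013). Accelerating a variance-reduced solver in this way follows Catalyst (Lin et al., 2015). Applying such solvers to Moreau envelopes follows Woodworth & Srebro (2016).

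## 4 Proposed Algorithms

**Main idea.** A large weight makes a client's envelope accurate, but forces the solver to sample that client more often. We therefore raise a weight only when the client is shown to be an outlier. The evidence is a client-wise version of the loss difference of Anonymous (n.d.).

Fix a reference client $h$ and a base weight $\mu\le\min_i\mu_i$. Given $\mathbf x$, let $\hat{\mathbf x}$ be the proximal point of client $h$ with weight $\mu$. Put $\rho=\|\hat{\mathbf x}-\mathbf x\|$ and
$$\Delta_i=\mu_i\Big(f_i(\hat{\mathbf x})-e_i(\mathbf x)-\big(\tfrac{\mu_i}2-\mu\big)\rho^2\Big).\tag{3}$$

**Lemma 2.** *Under Assumptions 1 and 3, $\Delta_i\le(\zeta_i+\zeta_h)^2$.*

A steep shared loss thus cannot produce a large $\Delta_i$. Moreover, a small $\Delta_i$ at one iterate limits how much any later increase of $\mu_i$ can raise $F$ at that iterate. This second property allows acceleration to continue after an outlier is found, with only the current trial discarded.

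---

**Algorithm 1** One run, with inputs $q\in\mathbb N$, $R>0$, $\sigma>0$

1. Set $\mu=\sqrt n\,q\sigma/R$, $\kappa=\mu/n$, all $m_i=1$, $A_0=0$, $\mathbf x_0=\mathbf v_0=\mathbf x^{(0)}$ and $k=0$. Draw $h\in[n]$ uniformly.
2. Perform at most $\lceil8q(1+2\log_2n)\rceil$ trials of the following form, with $\mu_i=m_i\mu$.
   - (a) Let $a>0$ solve $\kappa a^2=A_k+a$. Set $\mathbf y=(A_k\mathbf x_k+a\mathbf v_k)/(A_k+a)$.
   - (b) Compute $\mathbf x$ as in Lemma 1.
   - (c) Obtain $\hat{\mathbf x}$ from client $h$. Then obtain $e_i(\mathbf x)$, $\nabla e_i(\mathbf x)$ and $f_i(\hat{\mathbf x})$ from every client.
   - (d) If (2) fails, go to the next trial.
   - (e) If some clients have $\Delta_i>\sigma^2(n/q+m_i^2)$, double their $m_i$. In that case, return $\mathbf x^{(0)}$ if $\sum_im_i>3n/2$, and otherwise go to the next trial.
   - (f) Accept: set $\mathbf x_{k+1}=\mathbf x$, $\mathbf v_{k+1}=\mathbf v_k-a\nabla F(\mathbf x)$ and $A_{k+1}=A_k+a$. Increase $k$ by one. If $k=q$, return $\hat{\mathbf x}$.
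3. Return $\mathbf x^{(0)}$.

---

**Algorithm construction.** FedProxTrim removes the three inputs by working in stages $s=0,1,\dots$. Its only input is a confidence level $\delta\in(0,1)$.

In stage $s$, it considers all integers $j,l$ with $w=(1+|j|)^2(1+|l|)^2\le2^s$. For each pair it makes $\lceil3\log(1/\delta)\rceil$ independent runs with
$$q=\lfloor2^s/w\rfloor,\qquad R=2^j,\qquad\sigma=2^l.$$
It evaluates $f$ at each returned point and keeps the best.

**Convergence analysis.** The proofs are in Appendix A.

**Lemma 3.** *Suppose that Assumptions 1–3 hold. Algorithm 1 always uses $\mathcal O(nq\log^2n)$ contacts. If $\sigma\ge12(\bar\zeta+\tau_q)$, then with probability at least $3/8$ its error is at most*
$$e^4\Big(\frac{2D^2}R+8R\Big)\frac{\sigma}{\sqrt n\,q}.$$

**Theorem 1** (Convergence rate of FedProxTrim). *Suppose that Assumptions 1–3 hold, and let $q\ge1$ be an integer. Put $\Lambda=2+|\log D|+|\log(\bar\zeta+\tau_q)|$. With probability at least $1-\delta$, after $\mathcal O\big(nq\,\Lambda^4\log^2n\,\log(2/\delta)\big)$ contacts,*
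$$f(\mathbf x_{\rm best})-f^*\le C\,\frac{(\bar\zeta+\tau_q)D}{\sqrt n\,q}.$$

**Proposition 1** (Informed server). *Under Assumptions 1–3, an informed server that knows $D$ attains error $C\bar\zeta D/(\sqrt nq)$ with probability at least $3/4$, using $\mathcal O(nq\log^2n)$ contacts.*

## 5 Lower Bounds

We now show that the extra term in Theorem 1 is unavoidable. In this section, $\mathcal X$ is the ball of radius $D$ about $\mathbf x^{(0)}=0$.

### 5.1 Oracle algorithms

**Theorem 2.** *Fix a profile, $D>0$, an integer $q\ge1$ and a bound on the total number of oracle calls. Let $d$ be sufficiently large, and consider any randomized algorithm with at most $nq$ contacts. On some instance satisfying Assumptions 1–3, its error is, with probability at least $1/3$, at least*

- *(a) $c\,\zeta_{\rm med}D/(\sqrt nq)$, even if the server is informed;*
- *(b) $c\,\tau_{32q}D/(\sqrt nq)$, if the server is uninformed;*
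- *(c) $c\,\tau_1D/(\sqrt nq)$, if the server is uninformed and uses a fixed schedule.*

*In these instances, $f_i$ is $\zeta_i$-Lipschitz and all losses share a minimizer.*

For every profile whose median is at least a constant times its mean, parts (a) and (b) match Theorem 1 up to logarithmic factors in the number of contacts. The worst case over profiles needs no such condition.

**Corollary 1** (Minimax complexity). *Let $K=\bar\zeta D/\epsilon\ge C$. Require error at most $\epsilon$ with probability $3/4$, in every dimension and for all profiles of mean $\bar\zeta$. The number of contacts needed by uninformed oracle algorithms is*
$$\widetilde\Theta\big(\sqrt n\,K+nK^{2/3}\big),$$
*and FedProxTrim attains it. An informed server needs $\widetilde{\mathcal O}(n+\sqrt nK)$ contacts. An uninformed fixed schedule needs $\Omega(nK)$.*

For $\sqrt n\le K\le n^{3/2}$, the price of not knowing the profile is therefore at least $\sqrt n/K^{1/3}$, up to logarithms. For $K\ge n^{3/2}$ it is at most polylogarithmic. Appendix B contains the proofs.

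### 5.2 Arbitrary local computation

In the instances of Theorem 2, a client able to inspect its whole loss could report that it is an outlier. The next result shows that this ability does not help in general.

In a *protocol*, the contacted client replies with any function of its own loss, the transcript so far and shared randomness. The server's choices and output depend on the transcript and the shared randomness.

**Theorem 3.** *Fix a profile with all $\zeta_i>0$, a radius $D>0$, an integer $1\le q\le n/64$ and a polynomial in $d$ bounding the number of bits per reply. For all sufficiently large $d$, every uninformed protocol with at most $nq$ contacts has error at least $c\,\tau_{32q}D/(\sqrt nq)$, with probability at least $1/3$, on some instance. This instance satisfies Assumptions 1–3, and its losses share a minimizer.*

In particular, such protocols need $\Omega(nK^{2/3})$ contacts in the worst case when $C\le K\le n^{3/2}$. Appendix C contains the proof.

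## 6 Conclusion

Unknown client-wise heterogeneity has a polynomial price in convex FL, even when every client can be contacted many times. The reason is that outliers can be hidden behind one another, so that a pass over the population reveals only the next outlier in each chain. FedProxTrim uses loss differences to pay this cost, and only logarithmic factors more, in the worst case over profiles of a given mean.

## A Convergence Analysis for Proposed Algorithms

**Proof sketch.** Lemma 2 limits which weights can be doubled (Lemma 4). The test in step (e) then bounds both the bias of $F$ at accepted points and the effect of later doublings (Lemma 5). These bounds enter the usual potential for acceleration.

*Proof of Lemma 1.* The function $P$ is $\kappa$-strongly convex and $2n\kappa$-smooth. Let $\mathbf x^\circ$ be its minimizer. After $E$ epochs,
$$\mathbb E\|\mathbf x-\mathbf x^\circ\|^2\le2n(0.85)^E\|\mathbf y-\mathbf x^\circ\|^2.$$
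Choose $E$ with $(0.85)^E\le1/(64n^3)$. By Markov's inequality, with probability at least $1/2$ we have $\|\mathbf x-\mathbf x^\circ\|\le\|\mathbf y-\mathbf x^\circ\|/(4n)$. On this event,
$$\|\nabla F(\mathbf x)+\kappa(\mathbf x-\mathbf y)\|=\|\nabla P(\mathbf x)\|\le\tfrac\kappa2\|\mathbf y-\mathbf x^\circ\|\le\kappa\|\mathbf x-\mathbf y\|.$$
Squaring gives (2). Each epoch costs $\mathcal O(n)$ contacts. $\square$

*Proof of Lemma 2.* Put $z=\zeta_i+\zeta_h$, $\mathbf p=\mathbf p_i(\mathbf x)$ and $s=\|\mathbf p-\hat{\mathbf x}\|$. Strong convexity of the subproblem of client $h$ gives
$$f_h(\hat{\mathbf x})-f_h(\mathbf p)\le\tfrac\mu2\big(\|\mathbf p-\mathbf x\|^2-\rho^2-s^2\big).$$
By Assumption 3, replacing $f_h$ by $f_i$ on the left adds at most $zs$. Using also $\|\mathbf p-\mathbf x\|^2\ge s^2/2-\rho^2$, we obtain
$$\begin{aligned}f_i(\hat{\mathbf x})-e_i(\mathbf x)&\le zs-\tfrac\mu2(\rho^2+s^2)-\tfrac{\mu_i-\mu}2\|\mathbf p-\mathbf x\|^2\\&\le zs-\tfrac{\mu_i+\mu}4s^2+\big(\tfrac{\mu_i}2-\mu\big)\rho^2.\end{aligned}$$
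The first two terms sum to at most $z^2/(\mu_i+\mu)\le z^2/\mu_i$. $\square$

For Lemmas 4 and 5, assume that $\sigma\ge12(\bar\zeta+\tau_q)$ and $\zeta_h\le2\bar\zeta$. Number the clients by decreasing level, and put $z_i=\zeta_i+\zeta_h$ and $B=\sigma^2/\mu$. Then
$$\frac1n\sum_iz_i\le\frac\sigma4,\qquad\Big(\frac1n\sum_{i>q}z_i^2\Big)^{1/2}\le\tau_q+2\bar\zeta\le\frac\sigma6.\tag{4}$$

**Lemma 4.** *At most $2q$ clients ever have their weights doubled. Their multipliers $m_i$ sum to at most $n/2$. Hence $\sum_im_i\le3n/2$ throughout, and there are at most $2q\log_2n$ doublings.*

*Proof.* By Lemma 2, doubling $m_i$ requires both $z_i^2>\sigma^2n/q$ and $m_i<z_i/\sigma$. By (4), the first inequality holds for at most $q$ indices $i>q$. The second shows that $m_i<2z_i/\sigma$ after doubling. These bounds sum to at most $n/2$, again by (4). $\square$

For $k\ge1$, let $F_k,\hat{\mathbf x}_k,\rho_k$ be the values of $F,\hat{\mathbf x},\rho$ when $\mathbf x_k$ is accepted. Put $g_k=F_k(\mathbf x_k)-f^*+3B$.

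**Lemma 5.** *Every accepted point satisfies*
$$f(\hat{\mathbf x}_k)-f^*+\tfrac\mu4\rho_k^2\le g_k.\tag{5}$$
*There are $\beta_k,\theta_k\ge0$ with $\sum_k\beta_k\le5$ and $\sum_k\theta_k\le1$ such that*
$$F_{k+1}(\mathbf x_k)-F_k(\mathbf x_k)\le B\beta_k+4\theta_kg_k.\tag{6}$$

*Proof.* At acceptance, step (e) guarantees
$$\frac{\Delta_i}{\mu_i}\le B\Big(\frac n{qm_i}+m_i\Big).\tag{7}$$
Use (7) for $i\le q$, and use Lemma 2 and (4) for $i>q$. This gives
$$\frac1n\sum_i\frac{\Delta_i}{\mu_i}\le B\Big(1+\frac32+\frac1{36}\Big)\le3B.$$
By (3),
$$f(\hat{\mathbf x}_k)=F_k(\mathbf x_k)+\frac1n\sum_i\frac{\Delta_i}{\mu_i}+\Big(\frac{\bar\mu}2-\mu\Big)\rho_k^2.$$
Since $\bar\mu\le3\mu/2$, inequality (5) follows.

Let $I_k$ be the set of clients whose multiplier grows, from $m_i$ to $m_i'$, between acceptances $k$ and $k+1$. The point $\hat{\mathbf x}_k$ is feasible in (1). Hence the new envelope at $\mathbf x_k$ is at most $f_i(\hat{\mathbf x}_k)+m_i'\mu\rho_k^2/2$. By (3) and (7), it exceeds the old envelope by at most
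$$B\Big(\frac n{qm_i}+m_i\Big)+m_i'\mu\rho_k^2.$$
Also, $\mu\rho_k^2\le4g_k$ by (5). Thus (6) holds with
$$\beta_k=\frac1n\sum_{i\in I_k}\Big(\frac n{qm_i}+m_i\Big),\qquad\theta_k=\frac1n\sum_{i\in I_k}m_i'.$$
The successive multipliers of a client are distinct powers of two. If $\bar m_i$ is its final multiplier, then summing over the $k$ with $i\in I_k$ gives
$$\sum\frac1{m_i}\le2,\qquad\sum m_i\le\bar m_i,\qquad\sum m_i'\le2\bar m_i.$$
Lemma 4 now yields $\sum_k\beta_k\le4+\frac12$ and $\sum_k\theta_k\le1$. $\square$

*Proof of Lemma 3.* The contact bound follows from Lemma 1 and the two stopping rules.

With probability at least $1/2$, we have $\zeta_h\le2\bar\zeta$. Condition on such an $h$. Every trial satisfying (2) ends in an acceptance or a doubling. By Lemma 4, at most $q(1+2\log_2n)$ such trials are needed. Each trial satisfies (2) with conditional probability at least $1/2$. By Markov's inequality, the run therefore reaches $k=q$ with probability at least $3/4$.

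Consider acceptance $k+1$, and write $F=F_{k+1}$ and $\mathbf u=\nabla F(\mathbf x_{k+1})$. Convexity, (2) and $A_{k+1}=\kappa a^2$ give
$$\begin{aligned}A_kF(\mathbf x_k)+af^*-A_{k+1}F(\mathbf x_{k+1})&\ge A_{k+1}\langle\mathbf u,\mathbf y-\mathbf x_{k+1}\rangle+a\langle\mathbf u,\mathbf x^*-\mathbf v_k\rangle\\&\ge\tfrac12\|\mathbf v_{k+1}-\mathbf x^*\|^2-\tfrac12\|\mathbf v_k-\mathbf x^*\|^2.\end{aligned}$$
Let $\Phi_k=A_kg_k+\frac12\|\mathbf v_k-\mathbf x^*\|^2$, with $g_0=\beta_0=\theta_0=0$. By (6) and $A_0=0$,
$$\Phi_{k+1}\le(1+4\theta_k)\Phi_k+3B(A_{k+1}-A_k)+A_qB\beta_k.$$
Hence $\Phi_q\le e^4(D^2/2+8BA_q)$.

We have $\sqrt{A_{k+1}}-\sqrt{A_k}\ge1/(2\sqrt\kappa)$, so $A_q\ge q^2/(4\kappa)$. By (5),
$$f(\hat{\mathbf x}_q)-f^*\le\frac{\Phi_q}{A_q}\le e^4\Big(\frac{2\mu D^2}{nq^2}+\frac{8\sigma^2}\mu\Big).$$
Substituting the value of $\mu$ completes the proof. $\square$

*Proof of Theorem 1.* The sum of $1/w$ over all pairs $(j,l)$ is finite. Stages $0,\dots,s$ therefore cost $\mathcal O(2^sn\log^2n\log(2/\delta))$ contacts.

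Choose $2^j\in[D,2D)$ and $2^l\in[12(\bar\zeta+\tau_q),24(\bar\zeta+\tau_q))$. Then $w=\mathcal O(\Lambda^4)$. In the first stage with $2^s\ge qw$, this pair is run with some $q'\ge q$. Since $\tau_{q'}\le\tau_q$, Lemma 3 applies. All repetitions fail with probability at most $(5/8)^{3\log(1/\delta)}\le\delta$. $\square$

*Proof of Proposition 1.* Run Algorithm 1 with a client $h$ of smallest level, $R=D$, $\sigma=12\bar\zeta$ and initial multipliers $m_i=\max\{1,z_i/\sigma\}$. Then $\sum_im_i\le7n/6$, and Lemma 2 shows that no doubling occurs. Moreover, $\Delta_i/\mu_i\le\sigma z_i/\mu$, which averages to at most $B/6$. Thus (5) holds, and the proof of Lemma 3 applies with $\beta_k=\theta_k=0$. $\square$

## B Proofs for Theorem 2 and Corollary 1

We use chains of hidden directions. Part (a) is essentially the construction of Woodworth & Srebro (2016). In part (b), each link belongs to a different client, whose identity is also hidden.

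Put $J=32q$. Given weights $\mathbf b=(b_1,\dots,b_S)$, discard those equal to zero. If none remain, the corresponding bound is trivial. Set
$$r_s=\frac{Db_s}{2\sqrt J\|\mathbf b\|},\qquad\eta=\frac{\min_sr_s}{4J+2}.$$
For unit vectors $\mathbf v_{s,j}$, chain $s$ consists of the $J$ *links*
$$b_s\big[r_s-\langle\mathbf v_{s,1},\mathbf x\rangle-2\eta\big]_+,\qquad b_s\big[\langle\mathbf v_{s,j-1}-\mathbf v_{s,j},\mathbf x\rangle-2\eta\big]_+\quad(2\le j\le J).$$
By telescoping,
$$\langle\mathbf v_{s,J},\mathbf x\rangle\le\eta\quad\Longrightarrow\quad\text{the links of chain }s\text{ sum to at least }b_sr_s/2.\tag{8}$$

Take the $\mathbf v_{s,j}$ to be a uniformly random orthonormal system. Independently, assign each link $\ell$ to a client $\pi(\ell)$, its *holder*, with consecutive links going to different clients. Let $f_i$ be the sum of the links held by client $i$. All losses are nonnegative and vanish at $\mathbf x^*=\sum_{s,j}r_s\mathbf v_{s,j}\in\mathcal X$.

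The *frontier* of a chain is its first link not yet found. A contact with the holder of the frontier *finds* that link. A chain is *finished* when all its links are found. In the *ideal run*, each client answers as if its loss consisted only of its found links, including any found at the current contact.

**Lemma 6.** *Suppose that the ideal run satisfies $\mathbb E\sum_{s\text{ finished}}b_s^2\le\|\mathbf b\|^2/3$. For large $d$, the real run then has error at least $D\|\mathbf b\|/(12n\sqrt J)$ with probability at least $1/3$.*

*Proof.* Call $\mathbf v_{s,j}$ hidden until link $(s,j)$ is found. If there are at most $N$ oracle calls, the ideal run has at most $N+1$ evaluation points, proximal points and outputs in total. Each lies in $\mathcal X$. Each is determined by the algorithm's randomness, $\pi$ and the directions no longer hidden.

Given these data, every hidden direction is uniform on the unit sphere of a subspace of dimension at least $d-SJ$. By Chebyshev's inequality, all inner products between these points and the then hidden directions are below $\eta$ in absolute value, except with probability
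$$\frac{(N+1)SJD^2}{\eta^2(d-SJ)}\le\frac16.$$

During a contact, an unfound link of the contacted client is not a frontier, because consecutive links have different holders. Both of its directions are therefore hidden. On the event above, that link vanishes near every point used in the contact. Since links are nonnegative, the ideal proximal points are also the true ones. Values and subgradients agree as well, so the two runs coincide.

By Markov's inequality, with probability at least $1/2$ the unfinished chains satisfy $\sum b_s^2\ge\|\mathbf b\|^2/3$. Applying (8) to these chains proves the claim. $\square$

*Proof of Theorem 2.* In each case we apply Lemma 6 and then fix an instance by averaging.

(a) Let $S=\lfloor n/4\rfloor\ge n/8$ and $b_s=\zeta_{\rm med}/\sqrt J$. Assign the links of chain $s$ alternately to the clients of ranks $2s-1$ and $2s$. Each of them holds $J/2$ links with orthogonal gradients, so its loss is $b_s\sqrt J$-Lipschitz. A contact finds at most one link. Hence at most $nq/J\le S/4$ chains are finished. Finally, $\|\mathbf b\|\ge\zeta_{\rm med}\sqrt{n/(8J)}$.

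(b) If $64q>n$, then $\tau_{32q}\le\zeta_{\rm med}$ and part (a) applies. Otherwise, let $S=\lfloor n/(2J)\rfloor$ and $b_s=\zeta_{(sJ)}/4$. Give the ranks to the clients by a uniformly random permutation. Assign link $(s,j)$ to the client of rank $(s-1)J+j$. Each $f_i$ is then $\zeta_i/2$-Lipschitz.

Call a link *quick* if it is found within $n/8$ contacts of becoming the frontier. Fix a link $\ell$, the algorithm's randomness, the directions and the holders of all other links. The ideal run in which $\ell$ is never found does not depend on $\pi(\ell)$. It agrees with the ideal run until $\ell$ is found. Since $\pi(\ell)$ is uniform among more than $n/2$ clients,
$$\Pr(\ell\text{ is quick})\le1/4.\tag{9}$$
With $nq$ contacts, at most $8q=J/4$ links of a chain can be found without being quick. Finishing a chain thus requires $3J/4$ quick links. By (9) and Markov's inequality, this has probability at most $1/3$.

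It remains to bound $\|\mathbf b\|$. By monotonicity and $n\le4SJ$,
$$n\tau_J^2\le J\sum_{s=1}^S\zeta_{(sJ)}^2+n\zeta_{(SJ)}^2\le5J\sum_{s=1}^S\zeta_{(sJ)}^2=80J\|\mathbf b\|^2.\tag{10}$$

(c) Use the assignment of part (a), with uniformly random ranks, $S=\lfloor n/2\rfloor$ and $b_s=\zeta_{(2s)}/\sqrt J$. A fixed schedule contacts each pair at most $2q$ times in expectation. Each chain is therefore finished with probability at most $1/16$. Finally, $\|\mathbf b\|^2\ge n\tau_1^2/(2J)$. $\square$

*Proof of Corollary 1.* For $i>q$, we have $\zeta_{(i)}\le n\bar\zeta/q$. Hence $\tau_q\le\bar\zeta\sqrt{n/q}$, and the error in Theorem 1 is at most
$$C\bar\zeta D\Big(\frac1{\sqrt nq}+\frac1{q^{3/2}}\Big).$$
Both terms are necessary for every $q\ge1$. The first follows from Theorem 2(a) with the constant profile. If $64q>n$, the second is at most eight times the first. Otherwise, give $64q$ clients the level $n\bar\zeta/(64q)$ and the rest level zero. Then $\tau_{32q}=\bar\zeta\sqrt{n/(128q)}$, and Theorem 2(b) gives the second term.

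Solving for $q$ proves the minimax rate. The informed bound follows from Proposition 1. For fixed schedules, apply Theorem 2(c) to a profile with two levels equal to $n\bar\zeta/2$. $\square$

## C Proof of Theorem 3

**Proof sketch.** We hide the links of Theorem 2(b) among exponentially many decoys that all clients share up to tiny noise. The construction combines pointer chasing (Nisan & Wigderson, 1993) with the gap-$\ell_\infty$ argument of Bar-Yossef et al. (2004). We show that (9) still holds up to a vanishing error.

We use the following two facts. Here $H$ is the Hellinger distance, which satisfies $H^2\le\mathrm{TV}\le\sqrt2H$.

**Lemma 7** (Bar-Yossef et al., 2004). *Let $\Pi_{xy}$ be the transcript law of a two-party private-coin protocol on inputs $x,y$. Then*
$$H^2(\Pi_{xy},\Pi_{x'y})\le2H^2(\Pi_{xy},\Pi_{x'y'}),\qquad H(\Pi_{xy},\Pi_{x'y'})=H(\Pi_{xy'},\Pi_{x'y}).$$

### C.1 The instance

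Keep $S,J,b_s,r_s,\eta$ and $\pi$ from the proof of Theorem 2(b). Put
$$\alpha=\min\Big\{\frac\eta{SJD},\frac{\eta^2}{2D^2},\frac1{SJ}\Big\},\qquad L=d^2.$$
Random signs and Hoeffding's inequality give unit vectors $\mathbf v_{s,j,u}$, $u\in[M]$, whose pairwise inner products are at most $\alpha$ in absolute value. Here $M=\lfloor2^{\gamma d}\rfloor$, and $\gamma\in(0,1)$ does not depend on $d$.

Suppose that $N$ of these vectors satisfy $|\langle\mathbf v,\mathbf x\rangle|\ge\eta$ for some $\mathbf x\in\mathcal X$. Summing them with suitable signs gives $N\eta\le D\sqrt{N+\alpha N^2}$. Hence
$$N\le2D^2/\eta^2.\tag{11}$$

For each $(s,j)$ with $j\ge2$, every client has a table with $M$ rows. An entry is a pair $(k,a)$, with *height* $k\in\{0,\dots,L\}$ and *pointer* $a\in[M]$. All entries of height zero are identified with a blank. An entry $(k,a)$ in row $u$ contributes to the loss the term
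$$\frac kL\,b_s\big[\langle\mathbf v_{s,j-1,u}-\mathbf v_{s,j,a},\mathbf x\rangle-2\eta\big]_+.$$

The tables are filled as follows.

1. For each row, draw a common pair $(k,a)$ uniformly from $\{0,\dots,L-1\}\times[M]$. Client $i$ receives $(k+\xi_i,a)$, where $\xi_i$ is a private fair bit. All draws are independent.
2. Draw $U_{s,1}\in[M]$ uniformly. For $j\ge2$, let $U_{s,j}$ be the common pointer in row $U_{s,j-1}$ of table $(s,j)$.
3. Overwrite that row. The holder of link $(s,j)$ receives $(L,U_{s,j})$, and everyone else receives a blank.
4. In a separate one-row table, the holder of link $(s,1)$ receives the pointer $U_{s,1}$, and everyone else receives a blank. This entry contributes the first link.

The losses thus consist of the links of Appendix B, with $\mathbf v_{s,j}=\mathbf v_{s,j,U_{s,j}}$, together with nonnegative decoys.

By the choice of $\alpha$, the point $\mathbf x^*=\sum r_s\mathbf v_{s,j}$ lies in $\mathcal X$. Its inner product with $\mathbf v_{s,j}$ is within $\eta$ of $r_s$. Its inner product with any other vector is within $\eta$ of zero. Hence all losses vanish at $\mathbf x^*$.

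Except with probability $SJM/d!$, no pointer value occurs more than $d$ times in a table. In that case, (11) shows that only $\mathcal O(d)$ decoys are active at any point of $\mathcal X$. The private bits therefore contribute an $\mathcal O(d/L)$-Lipschitz function, which is $\zeta_{(n)}/2$-Lipschitz for large $d$. Each $f_i$ thus differs from one common function by a $\zeta_i$-Lipschitz function, so Assumption 3 holds.

### C.2 Unfound links do not affect the transcript

Fix the shared randomness and $\pi$. We may require each contacted client to begin by announcing its entry in the frontier row of every chain. Initially this is the one-row table. Once a pointer is announced, it names the frontier row of the next table. Links are then found exactly as in Appendix B, and the transcript still has polynomial length.

Let $W$ collect the common pairs and the $U_{s,1}$. Given $W$, the clients' inputs are independent. Call two transcript laws *close* if their total variation distance given $W$ has expectation $2^{-\Omega(d)}$.

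Fix a chain $s$. To *delete* a link is to replace its holder's entry by a blank.

**Lemma 8.** *Suppose that link $j$ is deleted. Whichever later links are also deleted, the transcript law is close to the law with all of $j,\dots,J$ deleted.*

*Proof.* The pointer $U_{s,j}$ is uniform given the rest of $W$. It now affects the inputs only by selecting the set $\mathcal A$ of rows overwritten in the later tables.

Consider the auxiliary input in which these rows are not overwritten, and let $\Pi$ be its transcript. Condition on all of $W$ except $U_{s,j}$. We may assume that no pointer value occurs more than $d$ times in a later table. Each row then belongs to $\mathcal A$ with probability at most $d^J/M$.

Order the rows, and let $\xi_u$ be the $n$ private bits of row $u$. By independence and the chain rule for mutual information,
$$\mathbb E_{\mathcal A}\,I(\Pi;\xi_{\mathcal A})\le\mathbb E_{\mathcal A}\sum_{u\in\mathcal A}I(\Pi;\xi_u\mid\xi_{<u})\le\frac{d^J}M\,I(\Pi;\xi)=2^{-\Omega(d)}.$$
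By Pinsker's inequality, conditioning on $\xi_{\mathcal A}$ changes the law of $\Pi$ by $2^{-\Omega(d)}$ on average.

Any prescribed common heights and bits on $\mathcal A$ have probability at least $(L2^n)^{-J}$, independently of everything else. This is an inverse polynomial in $d$. Hence any two prescribed bit patterns with the same prescribed heights give close laws.

Keep all rows of $\mathcal A$ blank except one. In that row, take common height $k$ and switch all $n$ bits from zero to one. Chain these comparisons over $k=0,\dots,L-1$. The all-blank law is then close to the law in which every client has height $L$ in that row.

Apply Lemma 7 with the row's holder as one party and all other clients as the other. Its first statement shows that the all-blank law is close to the law in which only the holder has this entry. Its second statement and the triangle inequality let us restore the remaining links one at a time, because their holders are distinct. $\square$

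Let $\Pi_j$ be the transcript stopped just before the first contact with the holder of link $j$ while link $j$ is the frontier. If there is no such contact, $\Pi_j$ is the whole transcript.

**Lemma 9.** *Whichever links among $j,\dots,J$ are deleted, the law of $\Pi_j$ is close to its law with all of them deleted.*

*Proof.* We use induction on $j$. By Lemma 8, it suffices to show that deleting link $j$ leaves the law of $\Pi_j$ close. For $j=1$, the holder never speaks in $\Pi_1$, so the law is unchanged.

Let $j\ge2$. By the induction hypothesis, $\Pi_{j-1}$ has close laws with and without link $j$, since both are close to the law with $j-1,\dots,J$ deleted.

The event that $\Pi_{j-1}$ takes a given value is a product of conditions on the individual inputs. Given $W$ and this value, the inputs of all clients other than the holder of link $j$ therefore have the same law in both cases. Only these clients speak between $\Pi_{j-1}$ and $\Pi_j$. Extending the transcript thus does not increase the distance. $\square$

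### C.3 Completing the proof

Whether link $j$ is quick is determined by $\Pi_j$ and $\pi$. With links $j,\dots,J$ deleted, the inputs do not depend on the holder of link $j$, given the other holders. By Lemma 9, inequality (9) holds up to $o(1)$. As in Appendix B, each chain is finished with probability at most $1/3+o(1)$. With probability at least $1/2-o(1)$, the unfinished chains then satisfy $\sum b_s^2\ge\|\mathbf b\|^2/3$.

If chain $s$ is unfinished, then $\Pi_J$ is the whole transcript and determines the output $\mathbf x_{\rm out}$. With link $J$ deleted, the transcript is independent of $U_{s,J}$. By Lemma 9 and (11),
$$\Pr\big(s\text{ is unfinished and }\langle\mathbf v_{s,J},\mathbf x_{\rm out}\rangle\ge\eta\big)\le\frac{2D^2}{\eta^2M}+o(1)=o(1).$$

By (8), with probability at least $1/2-o(1)$ the instance satisfies Assumptions 1–3 and the error is at least $D\|\mathbf b\|/(12n\sqrt J)$. Inequality (10) and averaging over the instance prove Theorem 3.

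For the bound $\Omega(nK^{2/3})$, average the profile used for the second term of Corollary 1 with the constant profile. This makes all levels positive and reduces $\tau_{32q}$ by at most a factor of two. Then take $q=\lfloor cK^{2/3}\rfloor$. $\square$

## D Limitations and Future Work

The upper bounds assume convex losses, exact proximal points and exact real-valued messages. We do not analyze inexact local solvers or finite precision, and we report no experiments. The cost measure is client contacts. The solver makes its contacts sequentially, so the results do not give a comparable saving in parallel rounds. Constants and logarithmic factors have not been optimized.

The lower bounds use piecewise linear losses in high dimension. They are tight in the worst case over profiles of a given mean, and for each profile whose median is comparable to its mean. When a few clients carry almost all the heterogeneity, the term $\bar\zeta$ in Theorem 1 may be improvable. We leave that case open.
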